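# Learning the Stage Equilibria of Monotone Network Games with Arbitrary Population Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study repeated network games in which the participants and the available links change arbitrarily between stages. The stage equilibrium may then move by a constant amount at every stage, so tracking bounds based on its variation are vacuous. We show that in smooth strongly monotone games the agents can still learn to play the current equilibrium, in a time that does not grow with their number $N$. Each agent knows its own cost, observes its local aggregate, and may check the current status of $m$ agents or links before acting. The interaction weights and the other costs are unknown. For $n$-dimensional strategies, we prove that the minimax time-averaged regret against the stage best response over $T$ stages is
$$T^{-\min\{1,\,2/n\}}+\frac1{m+1}+\frac1N,$$
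up to logarithmic factors. We also obtain population-independent learning times against adaptive adversaries, in merely monotone games, and for a simple variant of gradient play.

## I. Introduction

The users of a market, a road system or a wireless network are rarely the same from one day to the next. Whole groups arrive and leave together, and outages remove many links at once. Such changes do not average out in a large population. They move the equilibrium, and an agent who has learned to play well against yesterday's population may play badly against today's.

Al Taha, Rokade and Parise [1] analyzed gradient play when participation and links are drawn independently from a fixed distribution. In their model, a single strategy profile is an approximate equilibrium of almost every stage game. This paper asks what can be learned when nothing is assumed about how the population evolves. The object to be learned is then the map from populations to equilibria. This map has $2^N$ inputs, and it depends on about $N^2$ unknown weights and on $N$ private cost functions. Each agent sees one $n$-dimensional aggregate per stage, generated by agents who are themselves still learning.

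### A. Main contributions

We show that the equilibrium map can be learned at a rate independent of $N$, and we determine that rate. Performance is measured by the regret of [1], which compares an agent's cost with that of its best response in the realized stage game.

Theorem IV.2 gives an uncoupled rule under which every agent's time-averaged regret is at most the expression in the abstract, up to logarithms, for every sequence of populations and link availabilities. The same bound holds for the squared distance to the stage equilibrium. For example, if $n\le2$ and the agents see who is present and which links are available, then each agent's *total* regret is $O(\log^7(2T)+T/N)$, even against an adaptive adversary. Theorem IV.4 shows that all three terms of the rate are necessary. In particular, some information about the current population is indispensable, but the amount needed does not depend on $N$. Corollary IV.3 gives a polynomial rate for merely monotone games.

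The main step is Theorem III.1. It shows that one agent's equilibrium aggregate, as a function of the population, has a randomized description with accuracy $\epsilon$ and length $\tilde O(\epsilon^{-\max\{2,n\}})$, whatever the size of the network.

The optimal rule uses computation exponential in a power of $1/\epsilon$. Theorem IV.5 treats a polynomial-time alternative, which weights past gradient steps by the similarity between past and present populations. Its learning time is also independent of $N$. Its rate is logarithmic in general, and $O(1/T+1/N)$ for contractive linear-quadratic games.

### B. Related works

For *network games with dynamic populations*, [1], extending [2], proves time-averaged regret $O(\sqrt{N/T}+\sqrt{\log N/N})$ under independent, identically distributed stages. That result uses no information about the current stage and requires monotonicity only of the expected game. We require Lipschitz gradients and monotone stage games, and we drop all distributional assumptions on participation. The welfare guarantees of [3] for changing populations require limited turnover.

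For *time-varying monotone games*, the tracking bounds of [4], [5], [6] are useful when the equilibrium path has sublinear length or is periodic. Neither holds here. As in those works, we combine individual regret inequalities with monotonicity. The difficulty is to find a small class of comparators that contains the equilibrium path.

In *contextual games* [7], [8], players receive side information and approach contextual correlated or coarse correlated equilibria. The guarantees depend on the number of contexts or on regularity that is assumed. Here there are at least $2^N$ possible contexts, the target is Nash equilibrium, and the required regularity is proved. We are not aware of an earlier nontrivial bound on stage regret that holds for arbitrary participation and is uniform in $N$.

Several *techniques* are borrowed. Approximating large network games by sampled ones is the subject of [9]. A sampled subgame with $\epsilon^{-2}$ agents has $\epsilon^{-4}$ links, too many for the optimal rate. We therefore use multilevel Monte Carlo [10] along a fixed-point iteration, an idea also used in [11], [12]. The optimal rule adapts online chaining [13] and exponential weights [14]. The polynomial-time rule is kernel gradient descent [15]. Both act on the variable before projection, as in the normal map of [16].

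### C. Paper organization

Section II defines the stage game. Section III presents the dynamic model, the short description of the equilibrium map, and the learning rule. Section IV proves the upper and lower bounds, and Section V concludes. Two auxiliary lemmas are in the appendix.

### D. Notation

The Euclidean norm is $\|\cdot\|$, the closed unit ball of $\mathbb R^n$ is $\mathbb B$, and the standard basis is $\mathbf e_1,\dots,\mathbf e_n$. Projection onto a convex set $\mathcal Y$ is $\Pi_{\mathcal Y}$. The entrywise product of matrices is $\circ$. We set $\bar n:=\max\{2,n\}$. Given the monotonicity modulus $\mu$, the letter $C$ denotes a constant that may change between occurrences and is at most $c_n\mu^{-c_n}$, where $c_n$ depends only on $n$.

## II. Preliminaries

### A. One shot game

Each agent $i\in\mathcal N:=\{1,\dots,N\}$ chooses $s_i\in\mathcal S_i\subseteq\mathbb R^n$. Over a network $G\in[0,1]^{N\times N}$ with zero diagonal, it pays $J_i(s_i,z_i(s|G))$, where
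$$z_i(s|G):=\frac1N\sum_{j}G_{ij}s_j .$$
Its regret at the aggregate $z$ is
$$R_i(s_i,z):=J_i(s_i,z)-\min_{s'\in\mathcal S_i}J_i(s',z).$$

**Assumption 1** (Smoothness and compactness). Each $\mathcal S_i\subseteq\mathbb B$ is nonempty, convex and compact. On $\mathcal S_i\times\mathbb B$, the gradient $g_i:=\nabla_{s_i}J_i$ has norm at most 1 and is 1-Lipschitz in each argument.

Other finite bounds reduce to these by rescaling. We write $\Pi_i:=\Pi_{\mathcal S_i}$.

Fix a matrix of interaction weights $\bar G\in[0,1]^{N\times N}$ with zero diagonal. It need not be symmetric. A *pattern* is a matrix $X\in[0,1]^{N\times N}$ with $X_{jj}\in\{0,1\}$ and $X_{ij}\le X_{jj}$. Its participants are $A(X):=\{j:X_{jj}=1\}$, and $X_{ij}$ is the availability of the link through which $j$ affects $i$. We call $X$ a *participation pattern* if $X_{ij}=X_{jj}$ for all $i,j$.

The game with pattern $X$ is played by $A(X)$ over $\bar G\circ X$. Define
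$$(W^Xv)_i:=z_i(v|\bar G\circ X),\qquad |v|_X^2:=\frac1N\sum_{j\in A(X)}\|v_j\|^2 .$$
Both ignore the coordinates of absent agents. By the Cauchy–Schwarz inequality,
$$\|(W^Xv)_i\|\le|v|_X\qquad\text{for every } i. \tag{1}$$
Let $\mathcal X$ be the set of patterns that can occur.

**Assumption 2** (Monotonicity). There is $\mu\in(0,1]$ such that $J_i(\cdot,z)$ is $\mu$-strongly convex on $\mathcal S_i$ for all $i$ and $z\in\mathbb B$. Moreover, for each $X\in\mathcal X$, the operator $F^X(s):=[g_i(s_i,(W^Xs)_i)]_{i\in A(X)}$ is $\mu$-strongly monotone on $\prod_{i\in A(X)}\mathcal S_i$.

If every $\mathcal S_i$ contains 0, strong monotonicity with everyone present implies it for all participation patterns, by setting absent strategies to 0. If the costs have a common convexity modulus that exceeds by $\mu$ a common Lipschitz constant of the $g_i$ in $z$, then (1) gives it for all patterns.

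### B. Gradient steps in static games

Set $\tau:=\mu/4$ and $\gamma:=\mu^2/8$. For $u\in\mathbb R^n$ and $z\in\mathbb B$, define
$$\Psi_i(u,z):=\Pi_iu-\tau g_i(\Pi_iu,z).$$
For a profile $u$, let $\Pi u:=[\Pi_iu_i]_i$ and $\Psi^X(u):=[\Psi_i(u_i,(W^X\Pi u)_i)]_{i\in A(X)}$.

**Lemma II.1.** Suppose that Assumptions 1 and 2 hold.

1. The map $\Psi_i$ is $(1-\gamma)$-Lipschitz in $u$ and $\tau$-Lipschitz in $z$. The fixed point $U_i(z)$ of $\Psi_i(\cdot,z)$ has norm at most 2 and is $(2/\mu)$-Lipschitz in $z$. The best response is $B_i(z):=\Pi_iU_i(z)$.
2. For $X\in\mathcal X$, the map $\Psi^X$ is a $(1-\gamma)$-contraction in $|\cdot|_X$. If $u^X$ is its fixed point, then $s^X:=\Pi u^X$ is the unique Nash equilibrium. With $z^X:=W^Xs^X$, we have $u_i^X=U_i(z_i^X)$ for $i\in A(X)$.
3. For all $u$ and $z$, we have $R_i(\Pi_iu,z)\le\|u-\Psi_i(u,z)\|^2/(2\mu\tau^2)$.

*Proof.* By (1), $F^X$ is 2-Lipschitz, and so is $g_i(\cdot,z)$. For either operator, a step of size $\tau$ has squared Lipschitz constant at most $1-2\tau\mu+4\tau^2\le(1-\gamma)^2$. Projections are nonexpansive, which gives both contraction claims. The fixed point $U_i$ is therefore Lipschitz with constant $\tau/\gamma=2/\mu$, and its norm is at most $1+\tau$. The equations $u=s-\tau g_i(s,z)$ and $s=\Pi_iu$ express the first-order optimality of $s$ against $z$. This proves parts 1 and 2.

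For part 3, let $s=\Pi_iu$ and
$$v:=\frac{u-\Psi_i(u,z)}{\tau}=g_i(s,z)+\frac{u-s}{\tau}.$$
For $s'\in\mathcal S_i$ we have $\langle u-s,s'-s\rangle\le0$. Hence
$$J_i(s',z)-J_i(s,z)\ge\langle v,s'-s\rangle+\frac\mu2\|s'-s\|^2\ge-\frac{\|v\|^2}{2\mu}.\qquad\blacksquare$$

## III. Time-Varying Network Games

### A. Network and participation model

Agent $i$ knows $J_i$, $\mathcal S_i$, $N$, $\mu$ and the horizon $T$. It does not know $\bar G$ or the costs and strategy sets of the others. Stage $k=1,\dots,T$ proceeds as follows.

1. The environment selects $X^k\in\mathcal X$, with participants $A^k:=A(X^k)$.
2. Each $i\in A^k$ reads at most $m$ entries of $X^k$ and chooses $s_i^k\in\mathcal S_i$.
3. A network $G^k$ is drawn. Given everything so far, its entries are independent, lie in $[0,1]$, and have means $\bar G_{ij}X^k_{ij}$.
4. Each $i\in A^k$ observes $z_i^k:=z_i(s^k|G^k)$.

Absent agents neither act nor observe. The environment is *oblivious* if the sequence of patterns is arbitrary but fixed in advance. It is *adaptive* if $X^k$ may depend on the entire past. The network process of [1] corresponds to participation patterns with independent Bernoulli attendance of fixed means.

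The network noise $\xi_i^k:=z_i^k-(W^{X^k}s^k)_i$ satisfies
$$\mathbb E\|\xi_i^k\|^2\le 1/N. \tag{2}$$
Let $\mathcal K_i:=\{k\le T:i\in A^k\}$. We study
$$\mathrm{Reg}_i:=\frac1T\,\mathbb E\sum_{k\in\mathcal K_i}R_i(s_i^k,z_i^k),\qquad \mathrm{Err}_i:=\frac1T\,\mathbb E\sum_{k\in\mathcal K_i}\|s_i^k-s_i^{X^k}\|^2 .$$

### B. A short description of the equilibrium map

In the next theorem, $\omega$ is a random sample of agents and $\theta$ is a finite description of their costs and mutual weights. The same description serves for all patterns.

**Theorem III.1.** Let $\epsilon\in(0,1]$ and $\ell:=\log(2/\epsilon)$. There are an integer $p\le C\epsilon^{-2}\ell$, a finite set $\Theta$ with
$$\log|\Theta|\le C\epsilon^{-\bar n}\ell^4,$$
and functions $f_i(\omega,\theta,X)\in\mathbb B$ of $\omega\in\mathcal N^p$, $\theta\in\Theta$ and a pattern $X$. They are determined by $(n,\mu,\epsilon,N)$ and have the following properties.

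1. The function $f_i(\omega,\theta,\cdot)$ depends on at most $C\epsilon^{-2}\ell^3$ entries of $X$. Their positions are determined by $(i,\omega)$ and lie in the columns listed in $\omega$.
2. For every game satisfying Assumptions 1 and 2 and every $i$, there is a map $\theta_i:\mathcal N^p\to\Theta$ such that, for uniformly distributed $\omega$,
$$\mathbb E_\omega\|f_i(\omega,\theta_i(\omega),X)-z_i^X\|^2\le\epsilon^2\qquad\text{for all }X\in\mathcal X.$$

*Proof.* We simulate projected gradient play in the game with pattern $X$, estimating its increments by sampling. Early increments are large. They need many sampled agents, but each of these needs only a coarse description. Late increments need precise descriptions, but of few agents.

*Step 1: The simulation.* Set
$$\rho:=1-\frac\gamma2,\qquad H:=\frac{12}\gamma,\qquad \eta:=\frac{\mu}{6(H+4)}.$$
Let $L$ be the least integer with $(H+4)\rho^L\le\epsilon$. Then $L\le C\ell$ and $\rho^{-L}\le C/\epsilon$. Define
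$$p_d:=\lceil 9(H+2)^2L\rho^{-2d}\rceil .$$
The sample consists of $L$ batches. Batch $r$ contains independent uniform agents $\omega_{r,a}$, for $a=1,\dots,p_{L-r}$. Thus $p\le CL\rho^{-2L}\le C\epsilon^{-2}\ell$.

Let $\hat G$ be $\bar G$ with its entries rounded down to multiples of $\rho^L$. Let $\Phi_j:=\Pi_j\Psi_j$. By Lemma VI.1, for each $l$ there is a finite family $\mathcal T_l$ of maps $\mathbb B^2\to\mathbb B$, independent of the game, with $\log|\mathcal T_l|\le C\rho^{-ln}\log(2\rho^{-l})$. For each $j$, it contains a map $\hat\Phi_j^l$ satisfying
$$\|\hat\Phi_j^l(x,y)-\Phi_j(x,y)\|\le\rho^l+\eta\|x-B_j(y)\| . \tag{3}$$
For all $j\in\mathcal N$, set $x_j^0=y_j^0=0$. For $l=1,\dots,L$, set
$$
\begin{aligned}
x_j^l&:=\hat\Phi_j^l(x_j^{l-1},y_j^{l-1}),\\
y_j^l&:=\Pi_{\mathbb B}\Bigg[\sum_{r=1}^l\frac1{p_{l-r}}\sum_{a=1}^{p_{l-r}}\hat G_{j\omega_{r,a}}X_{j\omega_{r,a}}\big(x^r_{\omega_{r,a}}-x^{r-1}_{\omega_{r,a}}\big)\Bigg].
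\end{aligned} \tag{4}
$$
By induction, the profile $x^r$ depends only on batches $1,\dots,r-1$. The output is $y_i^L$.

*Step 2: Accuracy.* Fix $X\in\mathcal X$. Write $W:=W^X$ and $\|v\|_*:=(\mathbb E_\omega|v|_X^2)^{1/2}$. Define feasible profiles by $t_j^0:=\Pi_j0$ and $t_j^l:=\Phi_j(x_j^{l-1},y_j^{l-1})$. We prove by induction that
$$\|x^l-t^l\|_*\le2\rho^l,\qquad \|t^l-s^X\|_*\le H\rho^l, \tag{5}$$
$$\big(\mathbb E_\omega\|y_j^l-(Wx^l)_j\|^2\big)^{1/2}\le2\rho^l\quad\text{for all } j. \tag{6}$$
Both statements hold at $l=0$.

Suppose that (5) holds up to level $l$. For $1\le r\le l$, we then have $\|x^r-x^{r-1}\|_*\le3(H+2)\rho^r$. Let $Y_r$ be the $r$-th term of the outer sum in (4). Given the earlier batches, its mean is
$$\bar Y_r=\frac1N\sum_{j'}\hat G_{jj'}X_{jj'}(x_{j'}^r-x_{j'}^{r-1}).$$
Its conditional variance is at most $|x^r-x^{r-1}|_X^2/p_{l-r}$, because $X_{jj'}=0$ for absent $j'$. The terms $Y_r-\bar Y_r$ are martingale differences, so
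$$\mathbb E_\omega\Big\|\sum_{r=1}^l(Y_r-\bar Y_r)\Big\|^2\le\sum_{r=1}^l\frac{9(H+2)^2\rho^{2r}}{p_{l-r}}\le\rho^{2l}.$$
The sum of the $\bar Y_r$ telescopes and lies within $\rho^L$ of $(Wx^l)_j$. Since $(Wx^l)_j\in\mathbb B$, the projection does not increase the error. This proves (6) at level $l$. Together with (1) and (5), it gives
$$\big(\mathbb E_\omega\|y_j^l-z_j^X\|^2\big)^{1/2}\le(H+4)\rho^l\quad\text{for all } j. \tag{7}$$

We next prove (5) at level $l+1$. Since $s_j^X=B_j(z_j^X)$ for participants, (5) and (7) imply
$$\big\|[x_j^l-B_j(y_j^l)]_j\big\|_*\le(H+2)\rho^l+\frac2\mu(H+4)\rho^l\le\frac{\rho^l}{2\eta}.$$
By (3), $\|x^{l+1}-t^{l+1}\|_*\le\rho^{l+1}+\rho^l/2\le2\rho^{l+1}$.

The map $\Pi\Psi^X$ is a $(1-\gamma)$-contraction that fixes $s^X$. At the feasible profile $t^l$, its $j$-th coordinate is $\Phi_j(t_j^l,(Wt^l)_j)$. Therefore
$$
\begin{aligned}
\|t^{l+1}-s^X\|_*&\le(1-\gamma)\|t^l-s^X\|_*+\|x^l-t^l\|_*+\|y^l-Wt^l\|_*\\
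&\le\big((1-\gamma)H+2+4\big)\rho^l=H\rho^{l+1}.
\end{aligned}
$$
This completes the induction. By (7), the output has the required accuracy.

*Step 3: Description length.* Call each pair $(r,a)$ a slot. The output uses the links from $i$ to all $p$ slots and, for the agent $j$ in slot $(r,a)$, the iterates $x_j^1,\dots,x_j^r$. By (4), these iterates are determined by:

- the maps $\hat\Phi_j^1,\dots,\hat\Phi_j^r$;
- the entries of $\hat G$ and $X$ from $j$ to the slots $(r',a')$ with $r'<r$ and $a'\le p_{r-1-r'}$;
- the iterates of those slots up to their own levels $r'$.

A slot in batch $r$ thus uses at most $CL\rho^{-2r}$ links. The total number of links is at most
$$p+\sum_{r=1}^Lp_{L-r}\,CL\rho^{-2r}\le CL^3\rho^{-2L}\le C\epsilon^{-2}\ell^3 .$$

Let $\Theta$ be the set of all assignments of rounded weights to these links and of members of $\mathcal T_1,\dots,\mathcal T_r$ to each slot in batch $r$. Assignments are indexed by slots, so $\Theta$ does not depend on $\omega$. Define $f_i(\omega,\theta,X)$ by running (4) slot by slot with the data in $\theta$. Let $\theta_i(\omega)$ be the assignment supplied by the true game, for which $f_i=y_i^L$.

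Each weight takes at most $1+\rho^{-L}$ values, so the weights contribute at most $C\epsilon^{-2}\ell^4$ to $\log|\Theta|$. The maps contribute at most
$$\sum_{r=1}^Lp_{L-r}\,CL\rho^{-rn}\le CL^2\sum_{r=1}^L\rho^{-2(L-r)-rn}\le C\epsilon^{-\bar n}\ell^3.\qquad\blacksquare$$

### C. Learning dynamics

In every rule that we construct, a participant computes a vector $u_i^k$, plays $s_i^k=\Pi_iu_i^k$, and records the residual
$$r_i^k:=u_i^k-\Psi_i(u_i^k,z_i^k). \tag{8}$$
Each $u_i^k$ will be a bounded random variable. The analysis needs only the following property.

**Definition 1** (Accurate dynamics). Dynamics of this form are *$(\Lambda,\delta)$-accurate* if, for each $i$, there are vectors $v_i^k$ such that, almost surely,
$$\sum_{k\in\mathcal K_i}\langle r_i^k,u_i^k-v_i^k\rangle\le\Lambda+\frac14\sum_{k\in\mathcal K_i}\|r_i^k\|^2, \tag{9}$$
and such that $\mathbb E\sum_{k\in\mathcal K_i}\|v_i^k-u_i^{X^k}\|^2\le T\delta^2$.

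We now define the rule of agent $i$ for an accuracy $\epsilon\in(0,1]$. Set
$$Q:=\lceil\log_2(2/\epsilon)\rceil,\qquad \nu:=24Q+1,\qquad D:=4\sqrt n/\mu,\qquad b_q:=3D2^{-q}.$$
For each scale $q=1,\dots,Q$, apply Theorem III.1 with accuracy $2^{-q}$, call the resulting set $\Theta_q$, and take $\nu$ independent samples. In this subsection, $\omega$ denotes the collection of all these samples. It is uniform on a finite set $\Omega$.

Given $\vartheta\in\Theta_q^\nu$, evaluate $f_i$ on the $\nu$ samples of scale $q$ with the corresponding descriptions. Take the coordinatewise median, project it onto $\mathbb B$, and apply $U_i$. Call the result $V_q(\omega,\vartheta,X)$. Let $V_0:=0$, and let $\Theta_0$ be a singleton.

An *expert* at scale $q$ is a pair $\zeta=(\vartheta,\vartheta')\in\mathcal E_q:=\Theta_q^\nu\times\Theta_{q-1}^\nu$. It proposes the correction
$$\Delta_q(\omega,\zeta,X):=\Pi_{b_q\mathbb B}\big[V_q(\omega,\vartheta,X)-V_{q-1}(\omega,\vartheta',X)\big].$$
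The agent uses one of two priors $\pi_q$ on $\Omega\times\mathcal E_q$.

- In the *sampled rule*, it draws $\omega$ privately before the first stage. The prior is concentrated on this $\omega$ and is uniform in $\zeta$.
- In the *averaged rule*, the prior is uniform on $\Omega\times\mathcal E_q$. This rule is deterministic and reads the whole pattern.

With $\lambda_q:=1/(2Qb_q^2)$, the update is
$$
\begin{aligned}
\pi_q^k(\omega,\zeta)&\propto\pi_q(\omega,\zeta)\exp\Big(-\lambda_q\sum_{t\in\mathcal K_i,\,t<k}\langle r_i^t,\Delta_q(\omega,\zeta,X^t)\rangle\Big),\\
u_i^k&:=\sum_{q=1}^Q\mathbb E_{\pi_q^k}\big[\Delta_q(\omega,\zeta,X^k)\big].
\end{aligned} \tag{10}
$$

**Proposition III.2.** Suppose that Assumptions 1 and 2 hold, and let $\ell=\log(2/\epsilon)$. The sampled rule in an oblivious environment and the averaged rule in an adaptive environment are both $(\Lambda,\delta)$-accurate with
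$$\Lambda\le C\epsilon^{2-\bar n}\ell^7,\qquad \delta\le C\epsilon .$$
The sampled rule reads at most $C\epsilon^{-2}\ell^4$ entries per stage.

*Proof.* Let $\zeta_q(\omega)$ be the expert formed from the true descriptions in Theorem III.1, and set
$$v(\omega,X):=\sum_{q=1}^Q\Delta_q(\omega,\zeta_q(\omega),X).$$
Fix $X\in\mathcal X$ with $i\in A(X)$. By Markov's inequality, each estimate at scale $q$ is within $2\cdot2^{-q}$ of $z_i^X$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the estimates have this property at every scale, outside an event of probability at most $Qe^{-\nu/8}\le4^{-Q}$.

Outside that event, Lemma II.1 gives $\|V_q-u_i^X\|\le D2^{-q}$ for $q=0,\dots,Q$. The projections defining the $\Delta_q$ are then inactive, and $v=V_Q$. In all cases, $\|v-u_i^X\|\le3D+2\le4D$. Hence
$$\mathbb E_\omega\|v(\omega,X)-u_i^X\|^2\le17D^24^{-Q}\le C\epsilon^2. \tag{11}$$

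For the sampled rule, take $v_i^k:=v(\omega,X^k)$. The patterns do not depend on $\omega$, so (11) bounds $\delta$. For the averaged rule, take $v_i^k:=\mathbb E_\omega v(\omega,X^k)$. By Jensen's inequality and (11), its error is at most $C\epsilon$ for every pattern, however chosen.

Now apply Lemma VI.2 at each scale, with losses $\langle r_i^k,\Delta_q\rangle$ bounded by $b_q\|r_i^k\|$. For the sampled rule, compare with the point mass at $(\omega,\zeta_q(\omega))$. For the averaged rule, compare with the law of $(\omega,\zeta_q(\omega))$ under uniform $\omega$. In both cases the relative entropy to the prior is $\log|\mathcal E_q|$, with no dependence on $N$. Summing over $q$ gives (9) with
$$\Lambda=\sum_{q=1}^Q2Qb_q^2\log|\mathcal E_q|\le CQ\sum_{q=1}^Q4^{-q}\,\nu\,2^{q\bar n}Q^4\le C\epsilon^{2-\bar n}\ell^7 .$$
For fixed $\omega$, all experts at a given scale read the same entries. The total number is at most $\sum_qC\nu4^qQ^3\le C\epsilon^{-2}\ell^4$. $\blacksquare$

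## IV. Convergence and Regret Analysis

### A. Convergence

The aggregates that an agent observes are not equilibrium aggregates, because the other agents also make errors. The next result controls this feedback, first for the population and then for each agent.

**Proposition IV.1.** Suppose that Assumptions 1 and 2 hold and that the dynamics are $(\Lambda,\delta)$-accurate. Then, for every $i$,
$$\mathrm{Reg}_i+\mathrm{Err}_i\le C\Big(\frac\Lambda T+\delta^2+\frac1N\Big).$$

*Proof.* For $i\in A^k$, let
$$e_i^k:=u_i^k-u_i^{X^k},\qquad d_i^k:=\Psi_i(u_i^k,z_i^k)-u_i^{X^k}.$$
Since $r_i^k=e_i^k-d_i^k$, we have
$$2\langle r_i^k,e_i^k\rangle=\|r_i^k\|^2+\|e_i^k\|^2-\|d_i^k\|^2 .$$
Add to (9) the inequalities $\langle r_i^k,v_i^k-u_i^{X^k}\rangle\le\frac14\|r_i^k\|^2+\|v_i^k-u_i^{X^k}\|^2$. The residual terms cancel, and we obtain
$$\mathbb E\sum_{k\in\mathcal K_i}\big(\|e_i^k\|^2-\|d_i^k\|^2\big)\le2\Lambda+2T\delta^2. \tag{12}$$

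Write $|\cdot|$ for $|\cdot|_{X^k}$ and let $\Gamma:=\Lambda+T\delta^2+T/N$. Lemma II.1 gives $|d^k|\le(1-\gamma)|e^k|+|\xi^k|$. By convexity of the square,
$$|d^k|^2\le(1-\gamma)|e^k|^2+|\xi^k|^2/\gamma.$$
Averaging (12) over $i\in\mathcal N$ and using (2) yields
$$\mathbb E\sum_{k=1}^T|e^k|^2\le C\Gamma. \tag{13}$$

For a single agent, (1) gives $\|z_i^k-z_i^{X^k}\|\le|e^k|+\|\xi_i^k\|$. Part 1 of Lemma II.1 and the same convexity argument give
$$\|d_i^k\|^2\le(1-\gamma)\|e_i^k\|^2+\frac2\gamma\big(|e^k|^2+\|\xi_i^k\|^2\big). \tag{14}$$
Substituting (14) into (12), and using (2) and (13), shows that $\mathbb E\sum_{k\in\mathcal K_i}\|e_i^k\|^2\le C\Gamma$. This bounds $\mathrm{Err}_i$, because $\Pi_i$ is nonexpansive. By (14), the same bound holds for $d_i^k$, and hence for $r_i^k$. Part 3 of Lemma II.1 then bounds $\mathrm{Reg}_i$. $\blacksquare$

### B. Regret guarantees

We can now prove the main result.

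**Theorem IV.2.** Suppose that Assumptions 1 and 2 hold. In each of the two cases below, there is an uncoupled rule that reads at most $m$ entries per stage and guarantees, for every agent $i$,
$$\mathrm{Reg}_i+\mathrm{Err}_i\le C\beta\log^7(4/\beta)+\frac CN .$$

1. The environment is oblivious, $m\ge0$ is arbitrary, and $\beta=T^{-2/\bar n}+1/(m+1)$.
2. The environment is adaptive, $m=N^2$, and $\beta=T^{-2/\bar n}$. In this case the rule is deterministic.

*Proof.* By Propositions III.2 and IV.1, the rule (10) satisfies
$$\mathrm{Reg}_i+\mathrm{Err}_i\le C\Big(\frac{\epsilon^{2-\bar n}\log^7(2/\epsilon)}T+\epsilon^2+\frac1N\Big). \tag{15}$$
In case 2, use the averaged rule with $\epsilon^2=\beta$.

In case 1, let $C_1\ge1$ be the constant in the bound on entries read, and set $\epsilon^2:=5C_1\beta\log^4(4/\beta)$. Since $\beta\le2$, we have $\epsilon^2\ge\beta$. If $\epsilon>1$, any fixed strategy meets the claimed bound, because $\mathrm{Reg}_i+\mathrm{Err}_i\le6$.

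Otherwise $\beta\le1$, so $m\ge1$ and $\log(2/\epsilon)\le\log(4/\beta)$. The sampled rule reads at most $1/(5\beta)\le m$ entries. Moreover, $\epsilon^{2-\bar n}/T\le\beta^{1-\bar n/2}\beta^{\bar n/2}=\beta$. The claim follows from (15). $\blacksquare$

Because the constants are polynomial in $1/\mu$, strong monotonicity can be removed at the cost of a smaller exponent.

**Corollary IV.3.** Suppose that Assumption 1 holds and that Assumption 2 holds with $\mu=0$. There are $\alpha,c>0$, depending only on $n$, such that in both cases of Theorem IV.2 an uncoupled rule guarantees
$$\mathrm{Reg}_i\le c\,\big(\beta\log^7(4/\beta)+1/N\big)^{\alpha}\qquad\text{for every } i.$$

*Proof.* Let $\beta'$ be the quantity in parentheses. We may assume $\beta'\le1$. For $\lambda\in(0,1]$, the costs $\frac12J_i+\frac\lambda4\|s_i\|^2$ satisfy Assumptions 1 and 2 with modulus $\lambda/2$. Their regrets $R_i^\lambda$ satisfy $R_i\le2R_i^\lambda+\lambda/2$. Applying Theorem IV.2 to these costs gives $\mathrm{Reg}_i\le c'\lambda^{-c'}\beta'+\lambda/2$, with $c'$ depending only on $n$. Choose $\lambda=(\beta')^{1/(c'+1)}$. $\blacksquare$

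### C. Lower bounds

The next theorem applies to all rules in the model of Section III-A. The agents may share randomness, choose adaptively which entries to read, and signal through their strategies.

**Theorem IV.4.** Let $N\ge n+2$, $T\ge1$ and $m\ge0$. For any learning rules, there are a game satisfying Assumptions 1 and 2 with $\mu=1/4$, link distributions, a fixed sequence of participation patterns, and an agent $i$ such that
$$\mathrm{Reg}_i\ge c\Big(\frac1T+\big(T\log(8N)\big)^{-2/n}+\frac1{m+1}+\frac1N\Big),$$
where $c>0$ depends only on $n$.

*Proof.* It suffices to prove each of the four bounds separately. We may use random instances, since some realization is at least as bad as the average. The constant $c$ may change between occurrences.

All costs have the form $J_i(s,z)=\frac14\|s-\frac12\phi_i(z)\|^2$, where $\phi_i:\mathbb B\to\mathbb B$ is 1-Lipschitz. By (1), the assumptions hold with $\mu=1/4$ for all patterns. Agent 1 is always present and has $\mathcal S_1=\mathbb B$ and $\phi_1(z)=z$. Its expected regret at a stage is therefore at least $1/16$ of the expected conditional variance of $z_1^k$ given its information. A *source* is an agent with a singleton strategy set and $\phi_i=0$. Links not mentioned below are zero.

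*The term $1/N$.* Let all other agents be sources that play $\mathbf e_1$ and are always present. Let the links $G_{1j}^k$, $j\ne1$, be Bernoulli with mean $1/2$. The variance of $z_1^k$ is $(N-1)/(4N^2)$.

*The term $1/(m+1)$.* By the previous case, we may assume $m\le(N-1)/2$. Use the same sources, with unit links to agent 1. At each stage, draw a fresh $\chi$ uniformly from $[0,1]$, and let each source attend independently with probability $\chi$.

Each entry read reveals the attendance of at most one source, so we may assume that agent 1 learns exactly $m$ such bits. The posterior of $\chi$ is a beta distribution with expected variance $1/(6(m+2))$. Given $\chi$ and these bits, the unread sources contribute $\chi(N-1-m)\mathbf e_1/N$ to the mean of $z_1^k$. The expected conditional variance of $z_1^k$ is thus at least
$$\Big(\frac{N-1-m}N\Big)^2\frac1{6(m+2)}\ge\frac c{m+1}.$$

*The terms in $T$.* Here we let all agents see the whole pattern. Let $b:=\lfloor(N-1)/(n+1)\rfloor$, so that $b\ge cN$. Take positive integers $M\le b$ and $T_0\le T$ with
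$$(T_0-1)\log(8N)\le M^n/8. \tag{16}$$
We show that some agent has total expected regret at least $cT_0/M^2$.

Set $h:=\lfloor b/M\rfloor/(2N)$, so that $c/M\le h\le1/4$. Let $\mathcal Y:=\{0,2h,\dots,2h(M-1)\}^n$, and draw independent uniform signs $\sigma_y$ for $y\in\mathcal Y$.

For each $r\le n$, take $b$ sources playing $\mathbf e_r$. Take $b$ further agents, called *relays*, who are always present and have unit links from all sources. Any remaining agents are always absent. Each relay has strategy set $[\frac18,\frac38]\mathbf e_1$ and
$$\phi(z)=\Big(\frac12+\sum_{y\in\mathcal Y}\sigma_y\max\{h-\|z-y\|,0\}\Big)\mathbf e_1 .$$
The bumps have disjoint interiors, so $\phi$ is 1-Lipschitz. The links from the relays to agent 1 are uniform on $[0,1]$.

At stage $k$, draw a fresh uniform $y^k\in\mathcal Y$, and let the first $Ny_r^k$ sources of group $r$ attend. The relays then have aggregate $y^k$ and best response
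$$a^k:=\big(\tfrac14+\tfrac h2\sigma_{y^k}\big)\mathbf e_1 .$$

Let $\mathcal H^k$ consist of the random seeds available to agent 1 and the pairs $(y^t,z_1^t)$ for $t<k$. The observation $z_1^t$ lies in $[0,1]\mathbf e_1$. Given $\sigma$, the past, $y^t$ and the current strategies, it has density at most $8N$, because one of its independent summands is uniform on an interval of length at least $1/(8N)$. Each stage therefore reveals at most $\log(8N)$ nats about $\sigma$. The chain rule, independence of the signs and (16) give, for $k\le T_0$,
$$\frac1{M^n}\sum_{y\in\mathcal Y}I(\sigma_y;\mathcal H^k)\le\frac{I(\sigma;\mathcal H^k)}{M^n}\le\frac18 .$$
The point $y^k$ is independent of $(\sigma,\mathcal H^k)$. By Pinsker's inequality, any guess of $\sigma_{y^k}$ from $(\mathcal H^k,y^k)$ is wrong with probability at least $1/4$. Set $w:=b/(4N)$, and guess the sign of $\langle s_1^k,\mathbf e_1\rangle-w/4$. It follows that
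$$\mathbb E\|s_1^k-wa^k\|^2\ge w^2h^2/16 .$$

Given the strategies, the mean of $z_1^k/2$ is $w$ times the average relay strategy. The triangle and Jensen inequalities therefore give
$$\mathbb E\|s_1^k-wa^k\|^2\le8\,\mathbb ER_1(s_1^k,z_1^k)+\frac8b\sum_{j\text{ relay}}\mathbb ER_j(s_j^k,z_j^k).$$
Summing over $k\le T_0$ proves the bound $cT_0/M^2$.

The choice $T_0=M=1$ gives the term $1/T$. For the remaining term, take $T_0=T$ and $M=\lceil(8T\log(8N))^{1/n}\rceil$. If this $M$ exceeds $b$, then $(T\log(8N))^{-2/n}$ is at most a constant multiple of $N^{-2}$, and the term $1/N$ already covers it. $\blacksquare$

Theorems IV.2 and IV.4 establish the minimax rate stated in the abstract, for each fixed $n$ and $\mu\le1/4$.

### D. Similarity-weighted gradient play

Suppose now that $\mathcal X$ consists of participation patterns. Given a similarity $\kappa$ between populations, consider the update
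$$u_i^k:=-\frac12\sum_{t\in\mathcal K_i,\,t<k}\kappa(A^k,A^t)\,r_i^t . \tag{17}$$
For $\kappa\equiv1$, this is the damped gradient step $u_i\leftarrow\frac12u_i+\frac12(s_i-\tau g_i)$. The similarities below use only the sizes and overlaps of the populations.

**Theorem IV.5.** Let the environment choose participation patterns adaptively, and let all agents follow (17).

1. Suppose that Assumptions 1 and 2 hold and that $T\ge2$. Let $p:=\lceil\frac12\log_2T\rceil$ and $\kappa(A,A'):=(1-|A\triangle A'|/N)^p$. Then, for every $i$,
$$\mathrm{Reg}_i+\mathrm{Err}_i\le C\Big(\frac{\log(2p)}p+\frac1N\Big).$$
2. Suppose that $\mathcal S_i=\mathbb B$ and $J_i(s,z)=\frac14\|s-c_i-a_iz\|^2$, where $|a_i|\le a$ and $\|c_i\|\le1-a$ for some $a\in(0,1)$. Let $\kappa(A,A'):=(1-a)/(1-a|A\cap A'|/N)$. Then, with $\mu=(1-a)/2$, every $i$ satisfies
$$\mathrm{Reg}_i+\mathrm{Err}_i\le C\Big(\frac1T+\frac1N\Big).$$

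*Proof.* Suppose that $\kappa(A,A')=\langle\varphi(A),\varphi(A')\rangle$ for feature vectors of norm at most 1. Then $u_i^k=w^k\varphi(A^k)$, where $w^1=0$ and, at the stages in $\mathcal K_i$,
$$w^{k+1}=w^k-\tfrac12r_i^k\varphi(A^k)^\top .$$
For any matrix $w$ of finite Frobenius norm,
$$\|w^{k+1}-w\|_F^2\le\|w^k-w\|_F^2-\langle r_i^k,u_i^k-w\varphi(A^k)\rangle+\tfrac14\|r_i^k\|^2 .$$
Thus (9) holds with $v_i^k=w\varphi(A^k)$ and $\Lambda=\|w\|_F^2$. It remains to choose $\varphi$ and $w$.

For part 1, index the features by $(\omega,x)\in\mathcal N^p\times\{0,1\}^p$. Let $\varphi(A)_{\omega,x}$ equal $N^{-p/2}$ if $x$ is the attendance vector of $\omega$ in $A$, and zero otherwise. These features give the stated $\kappa$.

Set $\epsilon^2=C_2\log(2p)/p$, where $C_2$ is a sufficiently large constant. If $\epsilon>1$, the claim is trivial. Otherwise Theorem III.1 uses at most $p$ sampled agents, and we pad the sample to length $p$. The function $f_i$ depends on the pattern only through the attendance vector $x$. Let column $(\omega,x)$ of $w$ be $N^{-p/2}U_i(f_i(\omega,\theta_i(\omega),x))$, or zero if $x$ cannot occur. Then
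$$\|w\|_F^2\le4\cdot2^p\le8\sqrt T,\qquad w\varphi(A(X))=\mathbb E_\omega U_i\big(f_i(\omega,\theta_i(\omega),X)\big).$$
The last vector is within $2\epsilon/\mu$ of $u_i^X$ whenever $i\in A(X)$. Proposition IV.1 gives the claim.

For part 2, the assumptions hold by (1). The best response $c_i+a_iz$ lies in $\mathbb B$ and has zero gradient, so $u^X=s^X$. Iterating the best-response equation gives, for $i\in A=A(X)$,
$$u_i^X=\sum_{d\ge0}N^{-d}\sum_{j_1,\dots,j_d\in A}h_{j_1\dots j_d},$$
where the term with $d=0$ is $c_i$ and
$$h_{j_1\dots j_d}:=a_i\bar G_{ij_1}a_{j_1}\bar G_{j_1j_2}\cdots a_{j_{d-1}}\bar G_{j_{d-1}j_d}\,c_{j_d}.$$
These coefficients have norm at most $a^d(1-a)$. The features
$$\varphi(A)_{j_1\dots j_d}:=\sqrt{(1-a)(a/N)^d}\;\mathbf 1\{j_1,\dots,j_d\in A\}$$
give the stated $\kappa$. They represent $u_i^X$ exactly, with $\|w\|_F^2\le\sum_{d\ge0}(1-a)a^d=1$. The dynamics are therefore $(1,0)$-accurate, and Proposition IV.1 applies. $\blacksquare$

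## V. Conclusion

In a large monotone network game, agents can learn the stage equilibria even when the population is neither stationary nor slowly varying. For strongly monotone games, we determined the optimal regret up to logarithms in terms of the horizon, the population size, and the number of status checks per stage. The analysis uses the $1/N$ normalization of the aggregates and does not cover sparse networks normalized by degree. Whether the optimal rate can be attained in polynomial time for general costs remains open.

## VI. Appendix

A uniform approximation of a Lipschitz function on $\mathbb B^2$ needs about $h^{-2n}$ values. The first lemma reduces the exponent to $n$ by requiring high accuracy only near the graph of the best response.

**Lemma VI.1.** Let $h,\eta\in(0,1]$. There is a finite family $\mathcal T$ of maps $\mathbb B^2\to\mathbb B$, determined by $(n,\mu,\eta,h)$, with $\log|\mathcal T|\le C\eta^{-2n}h^{-n}\log(2/h)$ and the following property. If $\Phi:\mathbb B^2\to\mathbb B$ is 1-Lipschitz in each argument and $B:\mathbb B\to\mathbb B$ is $(2/\mu)$-Lipschitz, then some $\hat\Phi\in\mathcal T$ satisfies
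$$\|\hat\Phi(x,y)-\Phi(x,y)\|\le h+\eta\|x-B(y)\|\qquad\text{for all }x,y\in\mathbb B.$$

*Proof.* Give $\mathbb B^2$ the metric $\|x-x'\|+\|y-y'\|$. Recall that any subset of a ball of radius $R$ in $\mathbb R^n$ contains an $r$-net with at most $(1+2R/r)^n$ points.

Let $t$ range over $h,2h,4h,\dots$, up to the first value that is at least 2. For each $t$, choose a $(\mu\eta t/8)$-net of $\mathbb B$. For each point $y_0$ of this net, choose an $(\eta t/8)$-net of $\{x\in\mathbb B:\|x-B(y_0)\|\le2t\}$. This produces at most $C\eta^{-2n}t^{-n}$ pairs. Since $B$ is $(2/\mu)$-Lipschitz, every $(x,y)$ with $\|x-B(y)\|\le t$ is within $\eta t/4$ of one of them.

The union over $t$ has at most $C\eta^{-2n}h^{-n}$ pairs. If $\|x-B(y)\|=d$, the smallest $t\ge d$ satisfies $t\le\max\{h,2d\}$. Hence $(x,y)$ is within $h/4+\eta d/2$ of the union.

Fix an $(h/8)$-net $E$ of $\mathbb B$ with $|E|\le(17/h)^n$. Round both components of each pair to $E$. Label each rounded pair with its value under $\Phi$, also rounded to $E$. Let $\hat\Phi$ return the label of the nearest listed pair, breaking ties by order. Its error is at most
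$$(h/4+\eta d/2)+h/4+h/8\le h+\eta d.$$
Take $\mathcal T$ to consist of the maps defined in this way by all lists of at most $C\eta^{-2n}h^{-n}$ elements of $E^3$. $\blacksquare$

The second lemma is the standard bound for exponential weights [14].

**Lemma VI.2.** Let $\pi$ and $\pi^*$ be distributions on a finite set, let $\ell^1,\ell^2,\dots$ be a finite sequence of real functions on it, and let $\pi^k\propto\pi\exp(-\lambda\sum_{t<k}\ell^t)$ with $\lambda>0$. Then
$$\sum_k\big(\mathbb E_{\pi^k}\ell^k-\mathbb E_{\pi^*}\ell^k\big)\le\frac{\mathrm{KL}(\pi^*\|\pi)}\lambda+\frac\lambda2\sum_k\max|\ell^k|^2 .$$

*Proof.* Let $Z:=\mathbb E_\pi\exp(-\lambda\sum_k\ell^k)$. By Hoeffding's lemma,
$$\log Z=\sum_k\log\mathbb E_{\pi^k}e^{-\lambda\ell^k}\le-\lambda\sum_k\mathbb E_{\pi^k}\ell^k+\frac{\lambda^2}2\sum_k\max|\ell^k|^2 .$$
By Jensen's inequality, $\log Z\ge-\lambda\sum_k\mathbb E_{\pi^*}\ell^k-\mathrm{KL}(\pi^*\|\pi)$. Combining the two bounds proves the claim. $\blacksquare$
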